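# Tight Bounds on the Cost of Individual Fairness in Feature-Based Pricing, With and Without Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist sells to market segments whose valuations lie in a bounded interval $[\underline v,\bar v]$. Two segments may be charged prices that differ by at most $\alpha$ times the distance between their features. Das et al. (2022) bounded the resulting cost of fairness (CoF) in terms of the smallest permitted price gap $\Delta$, assuming revenue functions that are concave on the whole interval. We determine the exact worst-case CoF for each $\Delta$ when concavity is required only on an initial part $[\underline v,\eta]$. The case $\eta=\bar v$ implies their theorem, and improves it strictly when $\underline v>0$ and $\Delta<\bar v-\underline v$. The case $\eta=\underline v$ covers all distributions on the interval.

We then use the whole feature metric in place of its smallest distance. Given the metric and the segments' optimal prices, we compute the exact worst case over distributions and population shares, both under full concavity and without concavity. Given only the metric, and without concavity, the worst case is $H\pm O(1+\log H)$ for an explicit parameter $H$.

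## 1 Introduction

Online sellers can quote a different price to each group of consumers that their data can tell apart. This raises revenue, but two nearly identical consumers may end up paying very different amounts. Individual fairness (Dwork et al., 2012) rules out such outcomes through a Lipschitz condition. A regulator considering this condition needs to know how much revenue it can destroy.

Das et al. (2022) posed this question for a monopolist. They call prices *$\alpha$-fair* if $|p_i-p_j|\le\alpha d_{ij}$ for all segments $i,j$, where $d$ is a metric on features. The *cost of fairness* (CoF) is the revenue of optimal feature-based pricing (FP) divided by that of optimal fair feature-based pricing (FFP). Let $\Delta=\alpha\min_{i\ne j}d_{ij}$. Their main result (their Theorem 4) assumes that every revenue function is concave on the common valuation range $[\underline v,\bar v]$, and gives
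$$\mathrm{CoF}\le\frac{2}{1+\min\{\Delta/(\bar v-\underline v),\,1\}}.\tag{1}$$

This bound has two limitations. First, concavity on the whole range is a strong assumption, which follows from neither regularity nor a monotone hazard rate (MHR) (Bergemann et al., 2022). Second, (1) sees only the closest pair of segments, so it tends to the uniform-pricing bound of $2$ as the segmentation is refined. We address both.

**Our Contributions.** Our main result (Theorem 3) assumes concavity only on $[\underline v,\eta]$, for any $\eta\in[\underline v,\bar v]$. In the nontrivial range $\Delta<\bar v-\underline v$, it states that
$$\mathrm{CoF}\le 1+\int_{\underline v+\Delta}^{\bar v}\min\Big\{G(t),\frac1{\eta+\Delta}\Big\}\,dt,$$
where $G$ solves the delay equation (2). When the number of segments is unrestricted, this bound is tight for all values of the parameters. An $O(K\log K)$ algorithm achieves it for $K$ segments.

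Under full concavity the bound equals $(2\bar v-\underline v)/(\bar v+\Delta)$, which is (1) if $\underline v=0$ and is strictly smaller otherwise. With no concavity it is at most $1+\ln(\bar v/(\underline v+\Delta))$. For example, on $[50,100]$ with $\Delta=5$, (1) gives $1.82$. We get $1.43$ under the same assumption and less than $1.60$ without it.

Section 5 treats each metric separately. Fix the metric and the unconstrained optimal prices $a_i$, and let the distributions and population shares vary. Under full concavity, the worst-case CoF is exactly
$$\max_{i,j}\frac{\bar v+a_i-a_j}{\bar v+\alpha d_{ij}}$$
(Theorem 8). This refines (1) under its own hypotheses, including when $\underline v=0$. For arbitrary distributions, the worst case is exactly the stopping time of an ascending-price procedure (Theorem 9). Finally, if only the metric is fixed and the distributions on $[\underline v,\bar v]$ are arbitrary, the worst case lies between $H-2\ln H-3$ and $H+\ln H+6$ (Theorem 10). The parameter $H$ measures over how many scales the segments cluster around a point.

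## 2 Related Work

Uniform pricing is the limiting case $\alpha=0$ and is well understood. Malueg and Snyder (2006) bound the profit ratio of discrimination to uniform pricing by the number of segments. Bergemann et al. (2022) prove the tight bound $2$ for concave profit functions with common support, and show that it fails for MHR distributions. Their triangular lower bound on revenue, also used by Das et al., is the model for our Lemma 1.

Gallego and Berbeglia (2021) prove the tight bound $1+\ln(\max_i a_i/\min_i a_i)$ for uniform pricing without concavity. We borrow their device of writing the optimal revenue as the integral of a filtered demand function, called $S$ below. The sum $\varphi$ in Section 5.3 is the finite-price version of their bound, and also appears in Amanatidis et al. (2016).

Constraints on price differences have been studied from several angles. Alon et al. (2013) place them on the edges of a social network. For a finite price set and known revenue functions, they compute optimal prices efficiently when every node must receive an offer. Amanatidis et al. (2016) approximate the variant in which nodes may be skipped. Xu et al. (2022) cap the range of perfectly personalized prices and study the effect on surplus. The window prices of Section 4 have the same form as their optimal policy, and are a special case of the pivot prices of Das et al. Our contribution there is the exact worst-case analysis.

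Other fairness notions for pricing appear in Kallus and Zhou (2021) and Cohen et al. (2022). Chen et al. (2023) study prices that are Lipschitz in a one-dimensional utility, along with the cost of that constraint. Jin and Li (2026) find the large-market cost of limiting the number of distinct prices. To our knowledge, (1) has remained the best worst-case bound that exploits $\alpha>0$ in the present model.

## 3 Preliminaries

A monopolist has an unlimited supply of one product. There are $K\ge2$ segments with features $\mathcal X=\{x_1,\dots,x_K\}$, and $d_{ij}=d(x_i,x_j)$ is a metric. Valuations lie in $\mathcal V=[\underline v,\bar v]$, where $0\le\underline v<\bar v<\infty$. Their distributions may be discrete, continuous or mixed.

| Notation | Description |
|---|---|
| $\beta_i$ | Population share of segment $i$ |
| $\pi_i(p)$ | Revenue per consumer of segment $i$ at price $p$ |
| $a_i,\ \widehat\pi_i$ | A maximizer of $\pi_i$ (its *peak*), and the maximum |
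| $w_i=\beta_i\widehat\pi_i$ | Contribution of segment $i$ to the optimal FP revenue |
| $\delta_{ij}=\alpha d_{ij}$ | Permitted price gap between $i$ and $j$ |
| $\Delta=\min_{i\ne j}\delta_{ij}$ | Smallest permitted gap |
| $\eta$ | Price up to which concavity is assumed |

### 3.1 Feature-based Pricing Model

A consumer of segment $i$ has a random valuation $V_i$, so $\pi_i(p)=p\Pr[V_i\ge p]$ for $p\ge0$. This function is upper semicontinuous and has a maximizer $a_i\in\mathcal V$. We assume $\widehat\pi_i>0$, so $a_i>0$. A price vector earns $\Pi(\mathbf p)=\sum_i\beta_i\pi_i(p_i)$, where $\beta_i\ge0$. Only ratios of revenues matter, so our examples use unnormalized masses for the $\beta_i$.

A marginal cost $c\le\underline v$ is handled by subtracting $c$ from all valuations and prices. In particular, profit with marginal cost $\underline v$ corresponds to the case $\underline v=0$.

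**Definition 1** (Das et al., 2022). Fix $\alpha>0$. A price vector is *fair* if $|p_i-p_j|\le\delta_{ij}$ for all $i,j$. If $\Pi^\star$ is the largest revenue of a fair vector, then $\mathrm{CoF}=\sum_iw_i/\Pi^\star$.

Moving each price to the nearest point of $\mathcal V$ preserves fairness and does not lower revenue. So we may restrict to prices in $\mathcal V$ when bounding $\Pi^\star$ from above. If $\Delta\ge\bar v-\underline v$, the peaks are already fair and $\mathrm{CoF}=1$.

**Definition 2.** For $\eta\in\mathcal V$, a market is *concave up to $\eta$* if every $\pi_i$ is concave on $[\underline v,\eta]$.

The choice $\eta=\bar v$ is the assumption behind (1), while $\eta=\underline v$ imposes nothing. For $a>0$ define
$$g(a,p)=\begin{cases}p/a&\text{if }0\le p\le a,\\ (\eta-p)/(\eta-a)&\text{if }a<p<\eta,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 1.** *In a market that is concave up to $\eta$, we have $\pi_i(p)\ge\widehat\pi_i\,g(a_i,p)$ for all $p\ge0$. Conversely, for each positive $a\in\mathcal V$, the function $p\mapsto a\,g(a,p)$ is concave on $[0,\eta]$ and is the revenue function of a distribution on $\mathcal V$.*

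*Proof.* For $p\le a_i$, use $\Pr[V_i\ge p]\ge\Pr[V_i\ge a_i]$. For $a_i<p<\eta$, use concavity on $[a_i,\eta]$ and $\pi_i(\eta)\ge0$.

For the converse, $a\,g(a,p)/p$ is left-continuous and nonincreasing in $p$. It equals $1$ on $(0,a]$ and vanishes beyond $\max\{a,\eta\}$. Hence it is $\Pr[V\ge p]$ for some $V\in\mathcal V$. On $[0,\eta]$, the function $g(a,\cdot)$ is linear or tent-shaped, so it is concave. ∎

We call this distribution *extremal with peak $a$*. For $a\ge\eta$ it is the point mass at $a$.

## 4 FFP for Partially Concave Revenue Functions

Throughout this section, $0<\Delta<\bar v-\underline v$. Section 4.1 proves the main bound and its tightness. Section 4.2 gives an algorithm that achieves it.

### 4.1 Window Pricing and CoF Analysis

For $t\in\mathcal V$, the *window prices* are
$$p_i(t)=\min\{\max\{a_i,t\},\,t+\Delta\}.$$
They all lie in $[t,t+\Delta]$, so they are fair. By Lemma 1 they earn at least
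$$W(t)=\sum_iw_i\,g(a_i,p_i(t)).$$
The function $W$ is upper semicontinuous. Let $W^\star=\max_{t\in\mathcal V}W(t)$, so that $W^\star\le\Pi^\star$.

Our bound is expressed through a demand curve on which every window earns the same amount. Set $G(t)=0$ for $t>\bar v$, and
$$G(t)=\frac1{\bar v}+\int_t^{\bar v}\frac{G(s+\Delta)}{s}\,ds\qquad(0<t\le\bar v).\tag{2}$$
This defines $G$ from right to left in steps of length $\Delta$. On the first step $G(t)=1/\bar v$, and on the second $G(t)=\big(1+\ln\frac{\bar v-\Delta}{t}\big)/\bar v$.

**Lemma 2.** *On $(0,\bar v]$, the function $G$ is positive, continuous and nonincreasing, and*
$$tG(t)+\int_t^{t+\Delta}G(s)\,ds=1,\qquad \frac1{t+\Delta}\le G(t)\le\frac1t.\tag{3}$$

*Proof.* The first three properties follow from (2) by induction on the steps. Also $tG'(t)=-G(t+\Delta)$ almost everywhere. So the left side of the identity is locally absolutely continuous with derivative zero almost everywhere, and it equals $1$ at $t=\bar v$. The inequalities follow from $0\le\int_t^{t+\Delta}G\le\Delta G(t)$. ∎

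**Theorem 3.** *Let $0<\Delta<\bar v-\underline v$ and $\eta\in\mathcal V$. Every market that is concave up to $\eta$ satisfies*
$$\mathrm{CoF}\le\frac{\sum_iw_i}{W^\star}\le B_\eta:=1+\int_{\underline v+\Delta}^{\bar v}\min\Big\{G(t),\frac1{\eta+\Delta}\Big\}\,dt.$$
*For fixed $\underline v,\bar v,\Delta,\eta$, the supremum of CoF over such markets, with any number of segments, equals $B_\eta$.*

*Proof.* We prove the upper bound here and tightness in Example 1. Define
$$S(t)=\sum_{i:\,a_i\ge t}\frac{w_i}{a_i},\qquad\text{so that}\qquad\int_0^{\bar v}S=\sum_iw_i.$$
We split this integral at a point $\theta\in[\underline v+\Delta,\bar v]$ and bound the two parts separately.

**Lemma 4.** $\int_\theta^{\bar v}S\le W^\star\int_\theta^{\bar v}G$.

*Proof.* For $t\in\mathcal V$, keeping only the terms of $W(t)$ with $a_i\ge t$ gives
$$W^\star\ge\sum_{i:\,a_i\ge t}\frac{w_i}{a_i}\min\{a_i,t+\Delta\}=tS(t)+\int_t^{t+\Delta}S.\tag{4}$$
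Let $E(t)=\int_t^\infty(S-W^\star G)$. This function is Lipschitz on $[\theta,\infty)$ and vanishes for $t\ge\bar v$. Subtracting $W^\star$ times the identity in (3) from (4) gives
$$-tE'(t)+E(t)\le E(t+\Delta)$$
almost everywhere on $[\theta,\bar v]$. The left side equals $-t^2\,(E(t)/t)'$. Dividing by $t^2$ and integrating,
$$\frac{E(t)}t\le\int_t^{\bar v}\frac{E(s+\Delta)}{s^2}\,ds\qquad(\theta\le t\le\bar v).$$
So if $E\le0$ on $[u,\infty)$, then $E\le0$ on $[\max\{\theta,u-\Delta\},\infty)$. Starting from $u=\bar v$, finitely many steps give $E(\theta)\le0$. ∎

**Lemma 5.** $\int_0^\theta S\le mW^\star$, *where* $m=1+\dfrac{\theta-\underline v-\Delta}{\eta+\Delta}\ge1$.

*Proof.* Let $t_0=\eta-(\eta-\underline v)/m\in[\underline v,\eta]$. Then
$$m(t_0+\Delta)=m(\eta+\Delta)-(\eta-\underline v)=\theta.$$
If $a_i\ge t_0$, then
$$m\,g(a_i,p_i(t_0))=m\min\Big\{1,\frac{t_0+\Delta}{a_i}\Big\}\ge\min\Big\{1,\frac\theta{a_i}\Big\}.$$
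If $a_i<t_0$, then $\eta>\underline v$, hence $t_0<\eta$, and
$$m\,g(a_i,p_i(t_0))=m\,\frac{\eta-t_0}{\eta-a_i}=\frac{\eta-\underline v}{\eta-a_i}\ge1.$$
Therefore $mW(t_0)\ge\sum_iw_i\min\{1,\theta/a_i\}=\int_0^\theta S$. ∎

Adding the two lemmas gives
$$\frac{\sum_iw_i}{W^\star}\le1+\int_{\underline v+\Delta}^{\theta}\frac{dt}{\eta+\Delta}+\int_\theta^{\bar v}G(t)\,dt.$$
Since $G$ is nonincreasing, we can choose $\theta$ so that $G\ge1/(\eta+\Delta)$ on $(\underline v+\Delta,\theta)$ and $G\le1/(\eta+\Delta)$ on $(\theta,\bar v)$. Either interval may be empty. For this $\theta$ the right side is $B_\eta$. ∎

**Corollary 6.** *Let $0<\Delta<\bar v-\underline v$.*

*(a) Under full concavity, the tight bound is $B_{\bar v}=\dfrac{2\bar v-\underline v}{\bar v+\Delta}$.*

*(b) For arbitrary distributions on $\mathcal V$, the tight bound is $B_{\underline v}=1+\int_{\underline v+\Delta}^{\bar v}G$, and*
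$$1+\ln\frac{\bar v+\Delta}{\underline v+2\Delta}\le B_{\underline v}\le1+\ln\frac{\bar v}{\underline v+\Delta}.$$

*(c) If $\eta>0$, then $B_\eta\le2+\ln(\bar v/\eta)$, however small $\Delta$ is.*

*Proof.* For (a), use $G\ge1/\bar v$. For (b), use the inequalities in (3). For (c), bound the integrand by $1/\eta$ below $\eta$ and by $1/t$ above it. ∎

To compare (a) with (1), write $R=\bar v-\underline v$. Then (1) is $2R/(R+\Delta)$, while $B_{\bar v}=(2R+\underline v)/(R+\Delta+\underline v)$. The two agree at $\underline v=0$, and ours is strictly smaller otherwise. The tight example of Das et al. uses revenue curves that vanish at $\underline v$. Since $\pi_i(\underline v)=\underline v$, such curves arise only when $\underline v=0$, or equivalently for profit with marginal cost $\underline v$.

**Tightness of the CoF bound.** The hard market follows the curve $G$ at high valuations and adds one segment with the lowest possible peak.

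**Example 1.** First let $\underline v>0$. Put
$$\kappa=\min\Big\{G(\underline v+\Delta),\frac1{\eta+\Delta}\Big\},\qquad S^\star=\min\{G,\kappa\},\qquad w_0=1-\kappa(\underline v+\Delta)\ge0.$$
Let $z_1=\max\{\eta,\underline v+\Delta\}$. By (3) and the definition of $\kappa$, we have $G(z_1)\ge\kappa$. So $S^\star=\kappa$ on $(0,z_1]$.

Take a grid $z_1<\dots<z_n=\bar v$, with $n=1$ if $z_1=\bar v$. The market has $n+1$ segments, and $\delta_{ij}=\Delta$ for all $i\ne j$.

- Segment $0$ is extremal with peak $\underline v$ and has mass $w_0/\underline v$.
- Segment $k\ge1$ has the single valuation $z_k$. Its mass is $S^\star(z_k)-S^\star(z_{k+1})$ for $k<n$, and $S^\star(\bar v)$ for $k=n$.

Since $z_k\ge\eta$, Lemma 1 shows that this market is concave up to $\eta$.

Let $N(t)$ be the total mass of the segments $k\ge1$ with $z_k\ge t$. Then $N\le S^\star$. The optimal FP revenue is $w_0+\int_0^{\bar v}N$. As the grid is refined, this tends to
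$$w_0+\int_0^{\bar v}S^\star=1+\int_{\underline v+\Delta}^{\bar v}S^\star=B_\eta.$$

It remains to show that $\Pi^\star\le1$. Take fair prices in $\mathcal V$ and let $t$ be the lowest, so that all lie in $[t,t+\Delta]$. Segment $0$ pays at most $w_0\,g(\underline v,t)$. By (3), the other segments together pay at most
$$tN(t)+\int_t^{t+\Delta}N\le\min\{1,\ \kappa(t+\Delta)\}.$$
If $t>\eta$, segment $0$ pays nothing and the total is at most $1$. If $t\in[\underline v,\eta]$, the total is at most $w_0\,g(\underline v,t)+\kappa(t+\Delta)$, which is affine on that interval. Its value at $\underline v$ is $1$. When $\eta>\underline v$, its value at $\eta$ is $\kappa(\eta+\Delta)\le1$. Hence $\Pi^\star\le1$.

If $\underline v=0$, apply the construction on $[\varepsilon,\bar v]$ with $\max\{\eta,\varepsilon\}$ in place of $\eta$. By Lemma 1, its revenue functions are concave on $[0,\eta]$. As $\varepsilon\to0$, the corresponding bound tends to $B_\eta$. This completes the proof of Theorem 3. ∎

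The bound $B_{\underline v}$ remains tight for MHR distributions with full support. Indeed, for $\eta=\underline v$ every segment above is a point mass. Replace each by a normal distribution centred at that point and truncated to $\mathcal V$, which is log-concave and hence MHR. As the variance tends to zero, each $\widehat\pi_i$ converges to its old value. The limit superior of $\Pi^\star$ is at most its old value, by compactness of the set of fair vectors in $\mathcal V^K$ and the portmanteau theorem.

### 4.2 Proposed Algorithm

Like the algorithm of Das et al., ours uses only the peak and the peak revenue of each distribution.

> **Algorithm 1: Window-FFP**
>
> 1. Sort the set $\mathcal M=\big(\{a_i-\Delta,\,a_i\}_{i\in[K]}\cap\mathcal V\big)\cup\{\underline v,\eta,\bar v\}$.
> 2. Sweep $\mathcal M$ from left to right, maintaining the slope and intercept of $W$, and evaluate $W$ at each point.
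> 3. Return the window prices of the best point.

**Theorem 7.** *Under the assumptions of Theorem 3, Window-FFP (a) uses $O(K\log K)$ arithmetic operations and (b) returns fair prices that earn at least $\sum_iw_i/B_\eta$.*

*Proof.* (a) The $i$th term of $W$ changes its affine formula only at $a_i-\Delta$, $a_i$ and $\eta$, and it is left-continuous. So after sorting, the sweep evaluates $W$ at each point and then updates the coefficients, using $O(K)$ operations in total.

(b) The function $W$ is upper semicontinuous and is affine between consecutive points of $\mathcal M$. It therefore attains $W^\star$ on $\mathcal M$, and Theorem 3 applies. ∎

## 5 FFP for a Given Feature Metric

In Example 1 all segments are equally close. Other metrics leave the seller more freedom. We first fix both the metric and the peaks, and find the exact worst case with concavity (Section 5.1) and without it (Section 5.2). We then fix only the metric (Section 5.3). No restriction on $\Delta$ is needed.

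Our lower bounds may give some segments share zero. Since CoF is continuous in the shares, positive shares come arbitrarily close. The price vectors below are Lipschitz envelopes in the sense of McShane (1934).

### 5.1 Concave Revenue Functions

**Theorem 8.** *Fix the gaps $\delta_{ij}$ and positive peaks $a_i\in\mathcal V$, and let*
$$\Gamma=\max_{i,j\in[K]}\frac{\bar v+a_i-a_j}{\bar v+\delta_{ij}}\ \ge1.$$
*If every $\pi_i$ is concave on $\mathcal V$, then the prices $p_i=\max_j\,(a_j/\Gamma-\delta_{ij})$ are fair and earn at least $\widehat\pi_i/\Gamma$ per consumer in every segment. Hence $\mathrm{CoF}\le\Gamma$. Equality holds for some shares and some concave revenue functions with these peaks.*

*Proof.* Fairness follows from the triangle inequality. Put $\gamma=1/\Gamma$. For all $i,j$ we have $\gamma(\bar v+a_j-a_i)\le\bar v+\delta_{ij}$, that is,
$$\gamma a_j-\delta_{ij}\le\gamma a_i+(1-\gamma)\bar v.$$
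Maximizing over $j$ gives $\bar v-p_i\ge\gamma(\bar v-a_i)$. The term $j=i$ gives $p_i\ge\gamma a_i$. With $\eta=\bar v$, these two inequalities imply $g(a_i,p_i)\ge\gamma$, and Lemma 1 gives the guarantee.

For equality, make every segment extremal. If $\Gamma=1$ there is nothing to prove. Otherwise let $(i,j)$ attain $\Gamma$, so $a_i>a_j$. Give mass $1$ to segment $i$, mass $(\bar v-a_j)/a_j$ to segment $j$, and none to the others. The optimal FP revenue is $a_i+\bar v-a_j$. Any fair $\mathbf q\in\mathcal V^K$ earns at most $q_i+(\bar v-q_j)\le\bar v+\delta_{ij}$. ∎

For $\Delta<\bar v-\underline v$, we have $\Gamma<B_{\bar v}$ unless some closest pair of segments has its peaks at opposite ends of $\mathcal V$. The theorem also stays informative for arbitrarily fine segmentations. Suppose that $|a_i-a_j|\le\lambda d_{ij}$ for some $\lambda\ge\alpha$. Then, whatever $\Delta$ is,
$$\Gamma\le\max_{0\le x\le\bar v}\frac{\bar v+x}{\bar v+\alpha x/\lambda}=\frac2{1+\alpha/\lambda}.$$

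### 5.2 Clock-FFP for Arbitrary Valuations

For a nonempty set $A\subseteq[K]$, define
$$P_i(A)=\min_{j\in A}\,(a_j+\delta_{ij})>0.$$
The vector $P(A)$ is fair and has $P_i(A)\le a_i$ for $i\in A$. Any fair vector $\mathbf q$ with $q_j\le a_j$ for all $j\in A$ satisfies $\mathbf q\le P(A)$ coordinatewise. By Lemma 1 with $\eta=\underline v$,
$$\Pi^\star\ \ge\ \Pi(P(A))\ \ge\ \mathrm{val}(A):=\sum_{i\in A}w_i\frac{P_i(A)}{a_i}.\tag{5}$$

The next algorithm runs a fictitious clock. Each active segment collects credit at a rate equal to its current price, and leaves when its credit reaches its peak. Departures allow the remaining prices to rise.

> **Algorithm 2: Clock-FFP**
>
> 1. Set $A\leftarrow[K]$, $T\leftarrow0$, and $r_i\leftarrow a_i$ for all $i$.
> 2. While $A\neq\emptyset$:
>    - set $\tau\leftarrow\min_{i\in A}r_i/P_i(A)$, record $(A,\tau)$, and add $\tau$ to $T$;
>    - subtract $\tau P_i(A)$ from $r_i$ for each $i\in A$;
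>    - remove from $A$ every $i$ with $r_i=0$.
> 3. Return $T$, and the prices $P(A)$ of the recorded set with the largest $\mathrm{val}(A)$.

There are at most $K$ rounds. If we sort each list $(a_j+\delta_{ij})_j$ once and skip the segments that have left, the algorithm uses $O(K^2\log K)$ arithmetic operations.

**Theorem 9.** *Fix the gaps $\delta_{ij}$ and positive peaks $a_i\in\mathcal V$, and let $T$ be the time returned by Clock-FFP.*

*(a) For all shares and all distributions with these peaks, the returned prices are fair and earn at least $\sum_iw_i/T$.*

*(b) Some market with these peaks and gaps has $\mathrm{CoF}=T$.*

*Proof.* Let $T_i$ be the time at which segment $i$ leaves, and let $A(s)=\{j:T_j>s\}$. Then $T=\max_iT_i$ and
$$\int_0^{T_i}P_i(A(s))\,ds=a_i.\tag{6}$$

(a) By (6), $\int_0^T\mathrm{val}(A(s))\,ds=\sum_iw_i$. So some recorded set has value at least $\sum_iw_i/T$, and (5) applies.

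(b) Consider the finite zero-sum game with rows $i\in[K]$, columns $\emptyset\ne A\subseteq[K]$, and payoff $\mathbf 1[i\in A]\,P_i(A)/a_i$ to the column player. Its value $\nu$ is positive, because column $\{i\}$ pays $1$ against row $i$. By the minimax theorem, there are a probability vector $\mathbf w$ and a measure $\mu$ on columns, of total mass $1/\nu$, such that
$$\sum_{i\in A}w_i\frac{P_i(A)}{a_i}\le\nu\ \text{ for all }A,\qquad\sum_{A\ni i}\mu_AP_i(A)\ge a_i\ \text{ for all }i.\tag{7}$$

Give segment $i$ the single valuation $a_i$ and mass $w_i/a_i$. The optimal FP revenue is $1$. A fair vector that sells exactly to a nonempty set $A$ is at most $P(A)$, so it earns at most $\nu$. Thus $\mathrm{CoF}\ge1/\nu$. In view of (a), it suffices to prove $1/\nu\ge T$.

To compare $\mu$ with the clock, we sort each coordinate separately. For $0\le s<1/\nu$, let
$$Q_i(s)=\min\big\{y:\ \mu\{A:P_i(A)\le y\}>s\big\}.$$
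Since $P_i(A)\le P_j(A)+\delta_{ij}$ for every $A$, we have $Q_i(s)\le Q_j(s)+\delta_{ij}$. So each vector $Q(s)$ is fair.

Let $u_i=\mu\{A:P_i(A)\le a_i\}\le1/\nu$. Then $Q_i(s)\le a_i$ for $s<u_i$, and (7) gives
$$\int_0^{u_i}Q_i(s)\,ds=\sum_{A:\,P_i(A)\le a_i}\mu_AP_i(A)\ge a_i.$$

We claim that $u_i\ge T_i$ for every $i$. Suppose not, and among the violating indices choose $i$ with the least $u_i$. Take $s<u_i$ and $j\in A(s)$. If $j$ is not violating, then $u_j\ge T_j>s$. If it is, then $u_j\ge u_i>s$. In both cases $Q_j(s)\le a_j$. Hence $Q(s)\le P(A(s))$, and
$$a_i\le\int_0^{u_i}Q_i(s)\,ds\le\int_0^{u_i}P_i(A(s))\,ds<\int_0^{T_i}P_i(A(s))\,ds=a_i.$$
This contradiction proves the claim. So $1/\nu\ge\max_iT_i=T$. ∎

Each round lasts at most one unit, because the active segment with the lowest peak is charged that peak. Thus $T\le K$. For $K=2$ and $a_1\le a_2$,
$$T=\max\Big\{1,\ 2-\frac{a_1+\delta_{12}}{a_2}\Big\}<2.$$
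An unbounded CoF therefore needs unboundedly many segments. The unbounded two-segment ratio in the proof of Proposition 2 of Das et al. is computed for a fair price pair that ceases to be optimal in that limit.

### 5.3 CoF Analysis of a Metric

Fix $\mathcal V$ and the gaps $\delta_{ij}$. Let $C$ be the supremum of CoF over all shares and all distributions on $\mathcal V$. We now estimate $C$ directly from the distances.

For a set $Y=\{y_1<\dots<y_n\}$ of positive numbers, let
$$\varphi(Y)=1+\sum_{k=2}^n\Big(1-\frac{y_{k-1}}{y_k}\Big),\qquad\varphi(\emptyset)=0.$$
This quantity is invariant under scaling and is at most $|Y|$. It is monotone under inclusion, because $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$. Since $1-x\le\ln(1/x)$, every finite $Y\subset(0,\bar v]$ and every $L\ge1$ satisfy
$$\varphi(Y)\le\varphi\big(Y\cap(0,\bar v/L]\big)+1+\ln L.\tag{8}$$

**Definition 3.** A *labelling centred at $o\in[K]$* assigns to each $j$ in some set $J\subseteq[K]$ a positive label $b_j\in\mathcal V$ with $b_j\ge\delta_{oj}$. The *depth* $H\in[1,K]$ is the supremum of $\varphi(\{b_j:j\in J\})$ over all centres and labellings.

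For a fixed centre, we may label every $j$ with $\delta_{oj}\le\bar v$ and order the labels by distance from the centre. The objective is then concave in the variables $\ln b_j$, and the constraints are linear. So $H$ is the largest value of $K$ convex programs.

**Theorem 10.** *For every finite feature metric, every $\alpha>0$ and every valuation range $\mathcal V$,*
$$H-2\ln H-3\ \le\ C\ \le\ H+\ln H+6.$$

*Proof.* **Lower bound.** Let $L=2H^2$, and take a labelling of value $h$. We show that $C\ge h-2-\ln L$. Letting $h\to H$ then gives the bound.

Discard repeated labels and labels above $\bar v/L$. By (8), the remaining labels have value $h'\ge h-1-\ln L$. If none remain, the claim is trivial. Otherwise renumber their segments so that $b_1<\dots<b_n$.

Give segment $k\le n$ the single valuation $a_k=Lb_k\in\mathcal V$ and mass $1/a_k-1/a_{k+1}$, with $1/a_{n+1}$ read as $0$. All other segments have mass zero. The optimal FP revenue is $h'$.

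Take fair prices, and let $k\le n$ be the first segment that buys. (If there is none, the revenue is zero.) For $k\le j\le n$, the triangle inequality through the centre gives
$$p_j\le a_k+b_k+b_j\le a_k+2a_j/L.$$
These segments have total mass $1/a_k$, so the revenue is at most $1+2h'/L$. Since $h'\le H$,
$$C\ge\frac{h'}{1+2h'/L}\ge h'-\frac{2h'^2}L\ge h'-1\ge h-2-\ln L.$$

**Upper bound.** Take any market, and put $L=2H+2$ and $M=H+1+\ln L$. Define
$$U_i=\{k:\ a_k\ge a_i,\ \ a_i+\delta_{ik}\le La_k\},\qquad\sigma_i=\varphi(\{a_k:k\in U_i\}).$$
We have $i\in U_i$. The labels $La_k$, for $k\in U_i$ with $a_k\le\bar v/L$, form a labelling centred at $i$. So (8) gives $1\le\sigma_i\le M$.

Let $A_s=\{i:\sigma_i\le s\}$. We will show that every segment $j$ satisfies
$$\int_{\sigma_j}^{M+1}P_j(A_s)\,ds\ge\Big(1-\frac2L\Big)a_j.\tag{9}$$

Fix $j$, and write $i\preceq j$ if $a_i+\delta_{ij}\le a_j$. Let $c_0=2a_j/L<a_j$. Let $c_1<\dots<c_n=a_j$ be the distinct values above $c_0$ in $\{a_k:k\preceq j\}$. Put
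$$s_\ell=\sigma_j+\sum_{r=\ell+1}^n\Big(1-\frac{c_{r-1}}{c_r}\Big)\qquad(0\le\ell\le n).$$

*Claim. If $0\le\ell<n$, $i\preceq j$ and $a_i\le c_\ell$, then $\sigma_i\ge s_\ell$.*

First, $U_j\subseteq U_i$. Indeed, each $k\in U_j$ has $a_k\ge a_j\ge a_i$ and
$$a_i+\delta_{ik}\le a_i+\delta_{ij}+\delta_{jk}\le a_j+\delta_{jk}\le La_k.$$
Second, each $k\preceq j$ with $a_k>c_\ell$ lies in $U_i$, because $a_k>a_i$ and
$$a_i+\delta_{ik}\le a_j+\delta_{jk}\le2a_j=Lc_0<La_k.$$
So the peaks of $U_i$ include $a_i,c_{\ell+1},\dots,c_n$ and all peaks of $U_j$, the least of which is $c_n$. By monotonicity of $\varphi$,
$$\sigma_i\ge\sigma_j+\Big(1-\frac{a_i}{c_{\ell+1}}\Big)+\sum_{r=\ell+2}^n\Big(1-\frac{c_{r-1}}{c_r}\Big)\ge s_\ell.$$
This proves the claim.

Next, $s_1\le M$. If $n=1$, this holds because $s_1=\sigma_j$. Otherwise apply the claim to some $i\preceq j$ with $a_i=c_1$. Hence $s_0\le M+1$, and the disjoint intervals $[s_\ell,s_{\ell-1})$, for $1\le\ell\le n$, lie in $[\sigma_j,M+1]$.

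Take $s\in[s_\ell,s_{\ell-1})$ and $i\in A_s$. If $i\preceq j$, the claim forces $a_i>c_{\ell-1}$, so $a_i\ge c_\ell$. Otherwise $a_i+\delta_{ij}>a_j\ge c_\ell$. Thus $P_j(A_s)\ge c_\ell$ on this interval. The integral in (9) is therefore at least
$$\sum_{\ell=1}^nc_\ell\Big(1-\frac{c_{\ell-1}}{c_\ell}\Big)=a_j-c_0,$$
which proves (9).

Finally, integrate (5) for $A=A_s$ over $s\in[1,M+1]$, with $\mathrm{val}(\emptyset)=0$. By (9), $M\,\Pi^\star\ge(1-2/L)\sum_iw_i$, that is, $\mathrm{CoF}\le M+M/H$. Since $H\ge1$, we have $M\le H+\ln H+1+\ln4$ and $M/H\le2+\ln4$. The bound follows from $3+2\ln4<6$. ∎

In particular, $C/H\to1$ as $H\to\infty$, uniformly over all metrics.

For $\underline v=0$, the order of $C$ has a simple description. Let $k^\star$ be the largest $k$ for which some centre $o$ has at least $k$ segments $j$ with $\delta_{oj}\le2^{-k}\bar v$. Labelling these with $\bar v/2,\dots,\bar v/2^{k^\star}$ gives $H\ge(k^\star+1)/2$. Conversely, any labelling has at most $k^\star$ labels of size at most $2^{-k^\star-1}\bar v$, so (8) gives $H\le(1+\ln2)(k^\star+1)$. Hence $C=\Theta(k^\star)$. Fairness can cost a factor of order $k$ precisely when order $k$ segments fit in a ball whose radius is exponentially small in $k$.

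## 6 Discussion

For bounded valuations, Theorem 3 gives the exact worst-case cost of fairness as a function of the smallest permitted price gap and the range of concavity. Concavity at low prices is enough to keep this cost bounded. Without it, and with $\underline v=0$, the worst case is $\ln(\bar v/\Delta)+O(1)$, even for MHR distributions.

Theorems 8 and 9 show that a seller who knows only the shares, peaks and peak revenues can attain the best ratio that the metric and peaks allow. These are worst-case statements, and a particular market may have a smaller CoF.

Two questions remain open. One is whether an explicit parameter of the metric determines $C$ up to an additive constant. The other is whether a single procedure interpolates between Theorems 8 and 9 for $\underline v<\eta<\bar v$.
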